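# Strategizing against a Single Q-learner Is EXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strategic agent facing an independent Q-learner in a repeated normal-form game controls a Markov decision process whose state is the learner's vector of estimates. We ask whether the simple form of the Q-learning update makes this process easier to solve than a general succinctly described one, and show that it does not. Deciding whether the optimal payoff is large or negligible is EXP-complete, and PSPACE-complete when all parameters are polynomially bounded. This holds for every fixed step size and temperature. When these two are part of the input, it holds even in zero-sum games, in identical-interest games, and when the strategic agent has a single nonzero payoff. In particular, no polynomial-time algorithm exists, without any complexity assumption. Under the exponential time hypothesis, quantizing the estimates is optimal up to a logarithmic factor in the exponent.

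## I. INTRODUCTION

An agent who knows her opponent's learning rule can treat it as a system to be controlled. Arslantas, Yuceel and Sayin [1] developed this view for independent Q-learning (IQL). In their model, advanced agents (A-types) track the estimates of naive learners (N-types) and play a stochastic game on those estimates. They prove that its value function is Lipschitz and approximate it by quantization, on a grid whose size is exponential in the number of the learners' actions.

There is reason to hope for a faster method. The learner has no environment state, it updates one estimate at a time, and the update is an affine contraction that ignores all other estimates. This resembles a multi-armed bandit, where index policies avoid the product state space. We therefore ask *how much of the difficulty of general stochastic control a single Q-learner can express*.

The answer is all of it. We design payoff matrices under which the A-type profits only by executing a given program, with the estimates as memory and the learner's exploration as the source of random bits.

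**Related Works.** Strategizing against no-regret learners in general games was studied in [2]. In [3], the problem is solved efficiently against replicator dynamics in zero-sum games and shown NP-hard against fictitious play in general-sum games. NP-hardness of approximation has since been proved against multiplicative weights [4], against mean-based learners with mixed controls [5], and against replicator dynamics in rank-one games [6]. The closest result to ours is [7], which proves NP-hardness within every constant factor against empirical risk minimization, even in zero-sum games. In these models the learner's state is determined by the optimizer's own actions. A Q-learner's state also depends on its random choices, which is what allows our stronger bounds.

EXP-completeness is classical for succinct planning problems [8] and queueing networks [9], where a reduction can design the transition law. Here it may choose only a game and three scalars. We obtain our approximation gap from the interactive proofs of [10], [11]. Two-rail coding, memory refresh and counters with prime periods are standard devices, which we adapt to IQL.

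**Motivating Example.** It is suggested in [1] that the threat of exploitation may discourage firms from using IQL to collude. To assess that threat, a firm might ask whether a rival can lock its learner into one particular pair of prices. For general payoff tables, we show that it is intractable even to distinguish "at least 99% of the discounted time" from "at most 1%".

**Contributions.**

- We prove EXP-completeness for every fixed step size and temperature, and PSPACE-completeness for polynomially bounded parameters. To our knowledge, earlier lower bounds for strategizing against a standard learning rule were NP-hardness results.
- With step size and temperature in the input, we prove the same for zero-sum games, identical-interest games and steering to one action profile.
- We deduce limits on quantization and on compact representations of strategies, including neural networks.

**Organization.** Section II states the problem and the upper bounds. Section III proves the lower bounds. Section IV illustrates the constructions, and Section V concludes. Five appendices prove the lemmas.

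## II. ONE STRATEGIC ACTOR AGAINST ONE Q-LEARNER

Let $\mathcal G=\langle A,B,u,\bar u\rangle$ be a finite game, played with simultaneous moves at stages $k=0,1,\ldots$

**N-type:** We call the learner's actions $b\in B$ *arms*. Starting from $q_0=0$, it draws $b_k$ with probability proportional to $\exp(q_k(b)/\tau)$, where $\tau>0$. It then sets

$$q_{k+1}(b_k)=(1-\alpha)q_k(b_k)+\alpha\,\bar u(a_k,b_k),\tag{1}$$

where $\alpha\in(0,1)$, and leaves the other estimates unchanged.

**A-type:** She knows the model, observes past actions and chooses $a_k\in A$. For $\gamma\in(0,1)$, her optimal payoff is

$$V=\sup\ \mathrm E\Big[\sum_{k\ge0}\gamma^k u(a_k,b_k)\Big].$$

Only countably many estimates are reachable, so some stationary strategy is optimal from every reachable state [12].

**Problem 1 (Gap Problem).** *Fix $\delta\in(0,1/2)$. The input consists of $\mathcal G,\alpha,\tau,\gamma$ and $\Theta>0$, with all numbers rational and written in binary. Decide whether $V\ge(1-\delta)\Theta$ or $V\le\delta\Theta$, given that one of these holds.*

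*In the* bounded version*, the input also contains an integer $S$, written in unary, that bounds $|A|$, $|B|$, $\max|u|$, $\max|\bar u|$, $1/\alpha$, $1/\tau$, $1/(1-\gamma)$ and $1/\Theta$.*

**Proposition 1.** *Problem 1 is in EXP. Its bounded version is in PSPACE, and can be solved in time $S^{O(|B|)}$ times a polynomial in the input length.*

*Proof.* By [1, Proposition 3], a quantizer with $\ell_1$ error at most $\Delta$ changes every finite-horizon value by at most

$$\frac{\Delta\sqrt{|B|}\max|u|}{\tau(1-\gamma)^3}.$$

A horizon $S^{O(1)}$ and a resolution $\Delta=S^{-O(1)}$ therefore suffice. Value iteration on the resulting grid in $[-S,S]^B$, with polynomially many bits of precision, takes the stated time. For binary inputs, a valid $S$ is at most exponential in the input length. In the bounded version the horizon is polynomial, so the unquantized recursion can also be evaluated depth first in polynomial space. ∎

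*Remark 1.* The EXP bound also covers several N-types and two competing A-types, since each backup is then a linear program. By the results below, the gap problem for that larger model reduces in polynomial time to Problem 1.

## III. HARDNESS OF SOLVING THE STOCHASTIC GAME

Both of our reductions start from the following control problem.

**Definition 1 (Program).** *A* program *$\Pi$ has Boolean variables and finitely many lines, one of which is first. Each line is one of the following:*

- *an assignment $x:=v$, with one successor;*
- *a branch, a choice or a toss, with successors $\ell_0,\ell_1$, selected respectively by a variable, a controller or a fair coin;*
- *accept or reject.*

*The successors of a line differ from each other and from the line. Variables are assigned before they are read. The size $s$ counts lines and variables, and $\mathrm{val}(\Pi)$ is the controller's maximal probability of acceptance.*

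*We call $\Pi$ an $N$-program if every execution halts in fewer than $N$ steps, every accepting execution makes the same given number $\nu$ of tosses, and $\mathrm{val}(\Pi)$ is either $1$ or at most $N^{-6}$.*

**Lemma 1.** *Deciding whether an $N$-program has value $1$ is EXP-hard for binary $N$ and PSPACE-hard for unary $N$. This remains true if $N$ must be a power of two exceeding any prescribed polynomial in $s$.*

From now on, $N$ is large in this sense. All parameters constructed below, and the reciprocals in Problem 1, are at most $N^{O(1)}$. Each reduction thus proves both hardness claims at once.

**Proposition 2 (Any Fixed Learner).** *For every fixed rational $\alpha\in(0,1)$ and $\tau>0$, Problem 1 is EXP-complete and its bounded version is PSPACE-complete.*

*Proof.* Given an $N$-program, put

$$\lambda=1-\alpha,\qquad L=\lceil 11\alpha^{-1}\log_2N\rceil,\qquad 1-\gamma=8^{-L},\qquad\Theta=1.$$

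Then $e^{-\alpha L}\le N^{-11}$. We specify the learner's payoffs through *pushes* $h(a,b)\ge0$, setting $\bar u=-\tau h/\alpha$. In terms of $y=q/\tau$, update (1) reads

$$y_b\leftarrow\lambda y_b-h(a,b).$$

Arm $b$ is drawn with probability $\omega_b/Z$, where its *weight* is $\omega_b=e^{y_b}\le1$ and $Z=\sum_b\omega_b$.

*Arms.* Create a *flag* for each line and for each pair $(x,v)$ of a variable and a Boolean value. Each flag $f$ has two arms, its *twins* $f'$ and $f''$. Add a prize arm $b^\star$ and a reference arm $b^\circ$ that is never pushed. Thus $|B|=O(s)$ and $1\le Z\le|B|\le N$.

An arm is *low* if its weight is below $1-1/N$, and *high* otherwise. A flag is *set* if some twin is low, and *clear* otherwise.

*Tests.* An action may carry tests, each of which adds a term to the A-type's payoff.

- The test "$b$ is low" pays $-N^4$ if $b$ is drawn.
- The test "$b$ is high" pays $N^4$ if $b$ is drawn and $-N^4$ if $b^\circ$ is drawn.

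Their expectations are

$$-N^4\omega_b/Z\qquad\text{and}\qquad-N^4(1-\omega_b)/Z.\tag{2}$$

Each is always nonpositive, and is at most $-N^2$ when the tested statement is false. To *require* that $f$ be set, we test that $f'$ is low. To require that it be clear, we test that both twins are high.

*Actions.* All unspecified pushes and payoffs are zero. There is an *idle* action. For each twin $b$, a *copy* action pushes $b$ by $L$, and a *repair* action pushes it by $(1-\lambda^2)L$. Both test that the other twin is low.

The remaining actions are *rules*. A rule *sets* $f$ by pushing $f'$ by $L$. The start rule sets the first line and requires every line flag to be clear. Each rule of a line $\ell$ requires $\ell$ to be set and every other line flag to be clear. These rules are as follows.

- **Assignment $x:=v$.** One rule sets $(x,v)$. Another sets the successor and requires $(x,1-v)$ to be clear.
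- **Branch on $x$.** For each $v$, a rule sets $\ell_v$ and requires $(x,v)$ to be set.
- **Choice.** For each $v$, a rule sets $\ell_v$.
- **Toss.** A single rule pushes both $\ell_0'$ and $\ell_1'$ by $L$. It charges a *fee* of $1$ if either is drawn.
- **Accept.** A rule pushes $b^\star$ by $6L$. It pays a *prize* of $\nu+1$ if $b^\star$ is drawn.

The A-type can cancel an unfavorable toss by waiting for the learner to forget it. However, one extra fee removes her entire profit, which leads to the following bound.

**Lemma 2.** $V\le3\,\mathrm{val}(\Pi)+1/N$.

Forgetting also erodes the stored variables. The twins let her restore them at negligible cost.

**Lemma 3.** *If $\mathrm{val}(\Pi)=1$, then $V\ge1-O(L/N^2)$, with a constant depending only on $\alpha$.*

Lemmas 1–3 give hardness, and Proposition 1 gives membership. ∎

The tests above require the freedom to choose $u$ separately from $\bar u$, and they use large stakes. We next remove each of these features. Call $\mathcal G$ a *steering game* if $u$ equals $1$ at one action profile and $0$ elsewhere.

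**Proposition 3 (Restricted Games).** *With $\alpha$ and $\tau$ in the input, Problem 1 is EXP-complete, and its bounded version is PSPACE-complete, in each of these classes:*

1. *steering games, with $\Theta=1/(1-\gamma)$;*
2. *zero-sum games, $u=-\bar u$;*
3. *identical-interest games, $u=\bar u$.*

*Proof.* Put

$$1-\gamma=N^{-4},\quad T=N^5,\quad H=N^{12},\quad\alpha=N^{-45},\quad\tau=N^{-46}.$$

We take $\bar u=-d$ for an integer matrix $d$, and compare the learner with the following *queue process*. Each arm has a *date* $t_b$, initially $0$. The smallest date is the *current date*, and the arms having it are *due*. At each stage a uniformly random due arm $b$ is drawn, and $d(a,b)$ is added to $t_b$.

**Lemma 4.** *If $|B|\le N$ and $|d|,|u|\le H$, the discounted payoffs of any strategy against the learner and in the queue process differ by at most $1$.*

*Rules.* Apart from an idle action with $d=0$, every action is a rule with one or two *targets* and some *forbidden* arms. On a target, $d$ is a specified *delay*. On a forbidden arm it is $\pm H$, and elsewhere it is zero. Drawing a target is a *move*, and drawing a forbidden arm is a *crash*. A strategy is *safe* if it never plays a rule while one of its forbidden arms is due. An arm *skips* a date if a move takes it from an earlier date to a later one.

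*Formulas.* Encode one step of $\Pi$ by a formula $\Psi(X,c,X')$ in conjunctive normal form, of size polynomial in $s$. The vectors $X,X'$ contain the line, the variables and auxiliary gate values. The bit $c$ decides a toss. Accepting configurations repeat, and rejecting ones have no successor. Let $X^0$ encode the initial configuration. Let $p_1,\ldots,p_m$ be the first $m=1+\log_2T$ primes, so their product exceeds $T$.

The *source* arms are a pair $(x,0),(x,1)$ for each coordinate $x$ of $X$, a coin pair $(c,0),(c,1)$, and a clock $\kappa_p$ for each $p\in\{1,N,p_1,\ldots,p_m\}$. For a source $b$, the *signal* $[b]_r$ is the statement that $b$ skips date $2r$. We call $r$ the *round*, and define two families of clauses at round $r$.

- The family $\Gamma$ contains the clauses of $\Psi$. A literal "$x=v$" is replaced by $[(x,v)]_{r-1}$ if it concerns $X$, and by $[(x,v)]_r$ if it concerns $c$ or $X'$. For each coordinate $x$, it also contains $[\kappa_N]_{r-1}\vee[(x,X^0(x))]_{r-1}$.
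- The family $\Omega$ contains the one-signal clause $[\kappa_{p_j}]_{r-i}$ for every $j$ and every $0\le i<p_j$ with $i\not\equiv2N+1\pmod{p_j}$.

*Units.* A *unit* consists of the arms below, listed from earliest to latest *rank*. Relays are ranked by decreasing $i$. In each other row, all arms have equal rank. Every rule for an arm of the unit forbids the prize arm $b^\star$ and all arms of earlier rank in the unit. It also forbids any arms it *watches*.

| Arms | Rules targeting the arm |
|---|---|
| One per clause of $\Gamma$ and $\Omega$ | Delay 1. For each signal $[b]_{r-i}$ in the clause, delay 2 watching $b^{(2i)}$. |
| Relays $b^{(i)}$, $1\le i\le2p_m$, for each source $b=b^{(0)}$ | Delay 1. Delay 2 watching $b^{(i-1)}$. |
| Members of pairs | Delay 1. Delay 2 watching the partner and $\kappa_1$. |
| Clocks $\kappa_p$ | Delay $2p$. |

For the coin pair only, the two delay-1 rules are merged into one rule with two targets.

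The game has $R=\lceil8/\delta\rceil$ disjoint units and the arm $b^\star$, which is the target of three rules.

- *Jump* has delay $2N+3$.
- *Step* has delay $2$ and forbids $\kappa_1$ and the $\Gamma$-arms of every unit.
- *Claim* forbids $\kappa_1$ and the $\Omega$-arms of every unit. It *succeeds* when $b^\star$ is drawn.

The number of arms is polynomial in $s$ and $\log N$, hence at most $N$. All delays specified so far lie in $[1,3N]$.

**Lemma 5.** *The queue process has the following properties.*

*(a) If $\mathrm{val}(\Pi)=1$, some safe strategy makes a successful claim in at most $8N^3$ expected stages.*

*(b) The probability of a successful claim before stage $T$ and before any crash is at most $2/R+R\,\mathrm{val}(\Pi)$. For a safe strategy it is at most $\mathrm{val}(\Pi)$.*

Complete the game as follows.

| Class | $d(\text{claim},b^\star)$ | $d$ on forbidden arms | $u$ | $\Theta$ |
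|---|---|---|---|---|
| Steering | $-1$ | $H$ on $b^\star$, otherwise $-H$ | indicator of $(\text{claim},b^\star)$ | $N^4$ |
| Zero-sum | $N^6$ | $-H$ | $d$ | $N^6$ |
| Identical-interest | $-N^6$ | $H$ | $-d$ | $N^6$ |

Let $\widetilde V$ be the optimal payoff in the queue process. Under the strategy in (a), the expected discount factor at the first successful claim is at least $1-8/N$.

In the steering game, that claim makes $b^\star$ the only due arm, so it can be repeated forever. Value $1$ thus gives $\widetilde V\ge(1-8/N)\Theta$. Conversely, suppose a crash precedes the first successful claim. It either puts $b^\star$ far behind the clocks or gives another arm a date at most $3NT-H$. Since $H>6NT$, the arm $b^\star$ is not due again before stage $T$. Value at most $N^{-6}$ therefore gives

$$\widetilde V\le(2/R+RN^{-6}+\gamma^T)\Theta\le\delta\Theta/2.$$

In the other two classes, a crash pays $-H$, a successful claim pays $N^6$, and all other payoffs have absolute value at most $3N$. Every state has value in $[0,N^{10}]$. A rule with a due forbidden arm has expected stage payoff at most $N^6-N^{11}$, so optimal stationary play is safe. Claiming once and then idling gives

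$$\mathrm{val}(\Pi)=1\ \Longrightarrow\ \widetilde V\ge(1-8/N)N^6-3N^5,$$

whereas (b) gives

$$\mathrm{val}(\Pi)\le N^{-6}\ \Longrightarrow\ \widetilde V\le3N^5+N^{10}(N^{-6}+\gamma^T)\le4N^5.$$

Lemmas 1 and 4 and Proposition 1 complete the proof. ∎

These results also limit the alternatives to quantization. A *controller circuit* is a Boolean circuit that maps its memory, the last action profile and fresh random bits to an action and a new memory. A finite-precision q-tracker followed by a neural network is an example.

**Proposition 4.**

*(a) In each setting of Propositions 2 and 3, no deterministic polynomial-time algorithm approximates $V$ within a constant factor.*

*(b) Under the exponential time hypothesis, for any fixed $\alpha$ and $\tau$, the bounded version cannot be solved in time $2^{o(|B|)}$ times a polynomial in the input length.*

*(c) If, for some constant $\rho>0$, every steering instance has a controller circuit of polynomial size earning at least $\rho V$, then PSPACE $=$ EXP.*

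*Proof.* Part (a) holds because $\delta$ is arbitrary and P $\ne$ EXP.

For (b), the hypothesis excludes time $2^{o(n)}$ for 3-SAT with $n$ clauses [13]. A program of size $O(n)$ chooses an assignment and checks the clauses. Its value is $1$ or $0$, and $N$ can be polynomial in $n$. The reduction of Proposition 2 gives $|B|=O(n)$ and $S=n^{O(1)}$.

For (c), use the steering instances of Proposition 3 with $\delta<\rho/4$. Up to stage $T$, a controller circuit and the queue process form a Markov chain on strings of polynomial length. Recursive matrix squaring computes its transition probabilities over at most $T$ stages, to polynomially many bits, in polynomial space. Later stages contribute at most $\gamma^TN^4<1$. By Lemma 4, we can thus evaluate every circuit of the allowed size within an additive constant, in polynomial space. Trying all of them decides the instance. ∎

Proposition 1 gives time $2^{O(|B|\log S)}$, so (b) leaves only the factor $\log S$ in the exponent.

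## IV. ILLUSTRATIVE EXAMPLES

**Storing a Bit.** Take $\alpha=0.05$ and $\tau=0.01$, as in the experiments of [1], and let $L=200$. A payoff of $-40$ takes an estimate from $0$ to $-2$. Suppose both twins of a flag have this estimate. When exploration eventually draws one of them at payoff $0$, its estimate rises to $-1.9$. The repair action gives that arm payoff $-3.9$, so its next draw restores

$$0.95(-1.9)+0.05(-3.9)=-2.$$

The other twin is drawn first with probability only $1/(1+e^{10})<5\times10^{-5}$. If the flag were clear, the twins would be about equally likely, and the test attached to repair would be expensive. The A-type can thus preserve a bit cheaply but cannot forge one.

**Forcing a Fair Coin.** Restrict a unit to its coin pair and $\kappa_1$. The delays are shown below, where $\times$ marks a forbidden arm.

| Rule | $(c,0)$ | $(c,1)$ | $\kappa_1$ |
|---|---|---|---|
| Toss | 1 | 1 | 0 |
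| Report 0 | 2 | $\times$ | $\times$ |
| Report 1 | $\times$ | 2 | $\times$ |
| Tick | $\times$ | $\times$ | 2 |

The clock prevents safe reports at even dates, so both coin arms are due at each odd date. Only Toss can then move one safely, and the learner chooses which. The A-type may report the remaining arm or report nothing. She cannot safely report the opposite outcome.

## V. CONCLUSION

Strategizing against one stateless Q-learner is as hard as solving a succinctly described Markov decision process. Lipschitz continuity makes quantization accurate, but in the worst case no method is efficient.

Our two reductions have different scopes. The first allows any fixed learner but uses large general-sum payoffs. The second restricts the game but uses a small step size and temperature. Only for steering games is the gap a constant fraction of $\max|u|/(1-\gamma)$. We leave open *(i)* zero-sum games with a fixed step size, *(ii)* constant additive accuracy for normalized payoffs with a fixed step size, and *(iii)* the logarithmic gap in the exponent.

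## APPENDIX I. PROOF OF LEMMA 1

We use two results on public-coin interactive proofs with perfect completeness and soundness $1/2$. Every language in P has one whose verifier uses logarithmic space and polynomial time [10]. Every language in PSPACE has one with a polynomial-time verifier [11].

For a language in EXP, pad the input to exponential length and apply the first result. Representing the input head by a binary counter gives a verifier with polynomial space and exponential time.

In either case, the verifier on a given input becomes a program of polynomial size $s_0$. Variables hold the work tape, and lines record the control state and work-head position. The prover's bits are choices and the verifier's coins are tosses. Since the coins are public, controllers correspond to provers. Initialization, dummy lines and a counter that adds dummy tosses enforce the conventions of Definition 1. Let $N_0$ bound the number of steps. The value is $1$ or at most $1/2$.

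Concatenate $6\log_2N$ copies, accepting only if all accept. The value becomes $1$ or at most $N^{-6}$. A suitable power of two $N=(N_0s_0)^{O(1)}$ exceeds both the new running time and the prescribed polynomial in the new size. ∎

## APPENDIX II. PROOF OF LEMMA 2

After a prize, $b^\star$ has weight at most $e^{-6L}$ until it is next drawn. A prize $k$ stages later thus has probability at most $ke^{-6L}$. As $\nu+1\le N$, all prizes after the first contribute at most

$$N\sum_{k\ge1}k\gamma^ke^{-6L}\le N\,64^Le^{-6L}\le Ne^{-L}\le1/N.$$

By (2) and the availability of idle, every reachable state has value in $[0,N+1]$. An action with a false test yields at most $N-N^2+(N+1)<0$. An optimal stationary strategy therefore passes every test it uses. Fix such a strategy.

A draw with zero push cannot lower a weight, and copy and repair apply only to flags that are already set. Hence only rules turn clear flags into set ones. At most one flag changes per stage, and no rule passes its tests while two line flags are set. The collection of set line flags can therefore change only as follows:

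$$\varnothing\to\{\text{first line}\},\qquad\{\ell\}\to\varnothing,\qquad\{\ell\}\to\{\ell,\tilde\ell\}\to\{\tilde\ell\}\text{ or }\{\ell\}.$$

Here $\tilde\ell$ is set by a rule of $\ell$. We read these changes as starting an execution, abandoning it, and completing or cancelling a step.

After a completed assignment $x:=v$, the flag $(x,1-v)$ is clear. It can be set again only at a line $x:=1-v$, past which the execution cannot continue without performing that assignment. Every branch thus follows the true value of its variable. In particular, a prize requires an accepting execution.

Let $F$ be the number of fees paid before the first prize. Then $F\ge\nu$, and the fees are discounted no more than the prize. Since tests have nonpositive expectation,

$$V\le\Pr(\text{a prize is won with }F=\nu)+1/N.\tag{3}$$

Set $Y_0=\mathrm{val}(\Pi)$. Suppose the $i$th fee is paid, and all earlier fees belong to uncancelled tosses of the current execution. Let $Y_i$ then be the value of $\Pi$ from the configuration selected by the $i$th toss. Otherwise let $Y_i=0$.

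Both pushed arms are high at a toss, so each outcome has conditional probability at most $1/(2-1/N)\le(1+1/N)/2$. Steps other than tosses cannot increase the value. Hence $\mathrm EY_{i+1}\le(1+1/N)\,\mathrm EY_i$.

On the event in (3), $Y_\nu=1$. Its probability is therefore at most $(1+1/N)^\nu\,\mathrm{val}(\Pi)\le3\,\mathrm{val}(\Pi)$. ∎

## APPENDIX III. PROOF OF LEMMA 3

Call a twin *deep* if $y_b\in[-L-1,-L]$ and *fresh* if $y_b\ge-e^{-L}$. A fresh twin stays fresh under zero push and becomes deep under push $L$. A deep twin that is drawn once under idle and once under repair is deep again, since its coordinate becomes $\lambda^2y_b-(1-\lambda^2)L$.

The A-type uses two operations. Between operations, the twins of each flag are both deep or both fresh.

- *Write a fresh flag.* Play the appropriate rule until a pushed arm is drawn. Then play copy until its twin is drawn.
- *Erase a flag.* Idle until both its twins are fresh. Whenever a deep twin of another flag is drawn, interrupt and play repair until that twin is drawn again.

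If a deep arm is drawn under any action other than idle, she aborts and idles forever.

She writes the first line and follows a controller that accepts surely. At an assignment $x:=v$, she writes $(x,v)$ if it is fresh and erases $(x,1-v)$. To complete any step, she writes the successor and erases the current line. At the accept line, she plays its rule until the prize is paid and then idles. There are $O(N)$ operations. The counts below stop at the prize or at an abort.

A twin being erased needs at most $\lceil2L/\alpha\rceil$ draws, because $e^{-2L}(L+1)\le e^{-L}$. It is drawn with probability at least $e^{-L-1}/N$ per stage. The expected total number of idle stages is thus $O(LN^2e^L)$. Each triggers a repair with probability at most $Ne^{-L}$, so the expected number of repairs is $O(LN^3)$.

Whenever she plays a rule, copy or repair, the awaited arm has weight at least $e^{-\lambda L-1}$. The expected total number of such stages is therefore $O(LN^4e^{\lambda L})$. At each of them:

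- the probability of aborting is at most $Ne^{-L}$;
- arms tested as low are deep and arms tested as high are fresh, so by (2) the expected cost of the tests is at most $N^5e^{-L}$.

Using $e^{-\alpha L}\le N^{-11}$, the total probability of aborting is $O(LN^{-6})$, and the total expected cost of tests is $O(LN^{-2})$. The expected duration is $O(LN^4e^L)$, so discounting reduces the prize by at most

$$N\,8^{-L}\,O(LN^4e^L)=O(LN^{-6}).$$

She pays at most $\nu$ in fees and wins $\nu+1\le N$ unless she aborts. Hence $V\ge1-O(L/N^2)$. ∎

## APPENDIX IV. PROOF OF LEMMA 4

Fix an action history of length at most $T$ and put $z=-q/\alpha$. A draw of $b$ replaces $z_b$ by $(1-\alpha)z_b+d(a,b)$ and $t_b$ by $t_b+d(a,b)$. Thus $|z_b|\le HT$ and $|z_b-t_b|\le\alpha HT^2$.

The learner's probabilities are proportional to $e^{-Nz_b}$. Replacing $z$ by $t$ changes them by at most $2N\alpha HT^2$ in total variation. Since dates are integers, the resulting distribution is within $Ne^{-N}$ of the uniform distribution on due arms.

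The two plays can therefore be coupled to agree for $T$ stages, except with probability

$$\eta\le T(2N\alpha HT^2+Ne^{-N})=2N^{-17}+N^6e^{-N}.$$

The payoffs differ by at most $2HN^4(\eta+\gamma^T)$. As $\gamma^T\le e^{-N}$, this is at most $1$ for large $N$. ∎

## APPENDIX V. PROOF OF LEMMA 5

*(a)* At each date, move $b^\star$ first if it is due. Then move the due arms of each unit in order of rank, as follows.

At date $2r-1$, move one coin arm by $1$, using the merged rule, and the other by $2$. Let $c_r$ be the index of the latter. Choose $X_r=X^0$ for $r\le N$. For later $r$, follow a surely accepting controller, so that $\Psi(X_{r-1},c_r,X_r)$ holds. For each coordinate $x$, move $(x,1-X_r(x))$ by $1$ and then $(x,X_r(x))$ by $2$. At even dates, move due members of pairs by $1$. Each unit runs its own execution.

Move a relay $b^{(i)}$ by $2$ at date $t$ exactly when $t\equiv i-1\pmod2$ and $b^{(i-1)}$ skips $t$. Otherwise move it by $1$. It then visits every date of parity $i-1$. By induction, $b^{(2i)}$ skips $2r$ exactly when $[b]_{r-i}$ holds. Move a clause arm by $2$ at date $2r$ if its clause holds at round $r$, and by $1$ in all other cases.

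The family $\Gamma$ holds at rounds $N+1,\ldots,2N$, and $\Omega$ holds at round $2N+1$. Thus $b^\star$ can safely jump at date $0$, step $N$ times, and claim at date $4N+3$. There are at most $N(4N+4)$ moves, each taking at most $N$ stages in expectation.

*(b)* Stop the play at the first crash or successful claim. A move made while a forbidden arm is due *spoils* the unit of the moved arm. If the moved arm is $b^\star$, it instead spoils every unit containing a due forbidden arm. A move with $j$ due forbidden arms spoils at most $j$ units.

Let $W$ start at $1$, be multiplied by $1+j/2$ at such a move, and drop to $0$ at a crash. Suppose $n$ arms are due, of which $i\le2$ are targets and $j$ are forbidden. The expected multiplier is $1+(ij/2-j)/n\le1$, so $W$ is a nonnegative supermartingale. Spoiling all units forces $W\ge1+R/2$, which has probability at most $2/R$.

It remains to show that, for a fixed unit, a claim succeeds before stage $T$ with that unit unspoiled with probability at most $\mathrm{val}(\Pi)$. This gives both assertions, since safe play spoils nothing. We argue within the unit while it is unspoiled.

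*Signals.* While an arm is due, no arm of later rank can leave the current date. Here $b^\star$ counts as earliest. If such a later arm is not due, it has therefore skipped that date. It follows that $b^{(i)}$ skips $t+1$ only if $b^{(i-1)}$ skips $t$. Consequently, a clause arm skips $2r+1$ only if its clause holds at round $r$.

The clock $\kappa_1$ visits every even date. Steps and claims thus occur only at odd dates $2r+1$. They imply, respectively, $\Gamma$ and $\Omega$ at round $r$.

*Bits.* Because of $\kappa_1$, members of pairs cannot move by $2$ from even dates. Both are therefore due at each date $2r-1$. The first to leave must move by $1$, so at most one skips $2r$. Put $X_r(x)=1$ if $(x,1)$ skips $2r$, and $X_r(x)=0$ otherwise. Put $c_r=v$ if $(c,1-v)$ is the first coin arm to leave date $2r-1$. Every true signal of a pair then reports the corresponding bit correctly.

The first coin move at that date must use the merged rule. Hence $c_r$ is fair given the preceding play, which already determines $X_{r-1}$.

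*Timing.* Suppose a claim succeeds at date $2r+1$ before stage $T$. The date of $\kappa_1$ is at most $2T$, so $r<T$. For $i=r\bmod p_j$, the signal $[\kappa_{p_j}]_{r-i}$ is false. Thus $\Omega$ forces $r\equiv2N+1\pmod{p_j}$ for every $j$. The product of the primes exceeds $T$, so $r=2N+1$.

The first move of $b^\star$ must be a jump, since date $0$ is even. A second jump would overshoot the claim date $4N+3$. Hence $b^\star$ stepped at every round $N+1,\ldots,2N$, and $\Gamma$ holds at all these rounds. Since $[\kappa_N]_N$ is false,

$$X_N=X^0,\qquad\Psi(X_{r-1},c_r,X_r)\text{ holds for }N<r\le2N.\tag{4}$$

Rejecting configurations have no successor, and $\Pi$ halts in fewer than $N$ steps. So $X_{2N}$ is accepting.

For $N\le r\le2N$, let $Y_r$ be the value of $\Pi$ from $X_r$ if the play reaches date $2r$ with the unit unspoiled and (4) holds through round $r$. Otherwise let $Y_r=0$. Fairness of $c_r$ gives $\mathrm EY_r\le\mathrm EY_{r-1}$ for $r>N$. The probability in question is therefore at most $\mathrm EY_{2N}\le\mathrm EY_N\le\mathrm{val}(\Pi)$. ∎
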